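# Almost dimension-free linear rates for Bregman proximal methods: one regularizer for all sparse and low-rank solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the simplex and the spectraplex, entropic Bregman proximal methods have ergodic rates that are logarithmic in the dimension $n$, but their last iterate may converge sublinearly. Euclidean methods converge linearly near second-order sufficient solutions, but can lose a factor of $n$. We construct one explicit regularizer that avoids both losses at sparse and low-rank solutions. It is $1$-strongly convex for the $\ell_1$ (or nuclear) norm and is $O(\log n)$ on the unit ball. For all $k$ simultaneously, its gradient is pointwise Lipschitz with constant $O(k\log n\log^2 2k)$ at every point of support size or rank at most $k$.

Consider a variational inequality on either domain that is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$ and satisfies a second-order condition with Euclidean modulus $\mu$ at such a point. With this regularizer and step-size $1/(4L)$, the last iterates of mirror-prox and optimistic mirror descent converge linearly with time constant $\tilde O(kL/\mu)$, without restarts or knowledge of $k$ and $\mu$. On the simplex, no fixed regularizer and constant step-size have a better worst-case local rate, up to logarithms, and every coordinate-separable regularizer has time constant $\Omega(nL/\mu)$ already for $k=2$. Finally, for monotone problems with an error bound and a unique solution at which the operator is differentiable, the time constant is polynomial in the condition number and in $\log n$, with no assumption on the rank.

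## 1. Introduction

Mirror descent [18], mirror-prox [17] and their optimistic variants [19] replace Euclidean projections by steps adapted to the feasible region. The case for doing so is strongest on the simplex and the spectraplex. There, entropic regularization solves monotone problems at the ergodic rate $O(L\log n/t)$, where $L$ is the Lipschitz constant from $\ell_1$ to $\ell_\infty$. The Euclidean Lipschitz constant can be $n$ times larger.

For the last iterate the comparison is less favorable. Azizian, Iutzeler, Malick and Mertikopoulos [6] showed that the rate near a second-order sufficient solution is governed by the *Legendre exponent* [5] of the regularizer. Euclidean methods have exponent zero and converge linearly, whereas entropic methods can be as slow as $1/t$ at the boundary. They close by observing that this finding is at odds with the usual argument for non-Euclidean methods. This leads to a basic question:

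*Is slow local convergence the price of almost dimension-free guarantees?*

Making the exponent vanish does not answer it. The linear rate in [6, Theorem 1] depends on the constant $K$ in the bound $D(x^*,x)\le \frac K2\|x-x^*\|^2$ for the Bregman divergence. A regularizer that is $1$-strongly convex for $\ell_1$ can satisfy this bound at all points only if $K=\Omega(n)$.

**Our contributions.** We show that this obstruction is confined to dense points, and that a single regularizer avoids it at all others. We consider variational inequalities
$$\text{find } x^*\in\mathcal X \text{ with } \langle g(x^*),x-x^*\rangle\ge0 \text{ for all } x\in\mathcal X, \tag{VI}$$
where $g$ is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, or from the nuclear to the spectral norm. The *time constant* of a linear rate is the number of iterations needed to reduce the error bound by a constant factor.

1. *Geometry* (Theorem 1). We construct a regularizer $h$ with the strong convexity and, up to a constant, the range of the entropy. At points of rank $k$, its constant $K$ is $k$ up to logarithms. The function $h$ does not depend on $k$.
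2. *Second-order sufficient solutions* (Theorem 2). On the simplex and the spectraplex, under a second-order condition with Euclidean modulus $\mu$, mirror-prox and optimistic mirror descent have time constant $\tilde O(kL/\mu)$ at solutions of rank $k$. For arbitrary solutions, they reach the best rank-$k$ approximation error, up to logarithms, at that same rate.
3. *Monotone problems and games* (Theorem 3). For monotone $g$, an error bound can replace the second-order condition. If the solution is unique and $g$ is differentiable there, its rank is automatically controlled by the condition number. The time constant is then polynomial in the condition number and in $\log n$.
4. *Optimality* (Theorem 4). On the simplex, every regularizer with every constant step-size has worst-case local time constant $\Omega(kL/\mu)$. For decomposable regularizers, the class used in the polyhedral analysis of [6], the bound is $\Omega(nL/\mu)$ even when $k=2$.

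Thus, in the worst case over second-order sufficient solutions of fixed sparsity, the best geometry beats the Euclidean one by a factor of order at least $n/\log n$.

**Related work.** Linear or fast rates with logarithmic dependence on $n$ are known for methods that restart or move the center of the regularizer [1, 9, 10, 13, 14]. The mixed-norm condition number $kL/\mu$ also governs the sparse-update methods of Garber [11] for convex minimization. Such methods can have better oracle complexity than ours, and we claim no gain in that measure. Our results concern the standard algorithms with one fixed regularizer and a constant step-size. We know of no earlier regularizer with comparable guarantees in this setting. Shifted and hyperbolic entropies [12] are decomposable, so Theorem 4 applies to them.

In games, Euclidean methods converge linearly under error bounds, with Euclidean constants [26, 27]. Optimistic multiplicative weights has no uniform last-iterate rate even on $2\times2$ games [7]. Its matrix version can converge sublinearly to a unique, strictly complementary equilibrium [24].

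Our construction starts from the variational form of the top-$k$ and $k$-support norms [3, 16]. Smoothing a top-$k$ operator by a power norm appears in [23], and the splitting in Lemma 3 is in the spirit of the short-flat decompositions of [15]. What is new is the combination of all scales in one regularizer and the resulting two-sided estimates.

## 2. Problem setup and preliminaries

Let $n\ge2$, and let $\mathcal V$ be $\mathbb R^n$ or the space of real symmetric or complex Hermitian $n\times n$ matrices. Vectors are identified with diagonal matrices, so their rank is the size of their support. We write $\langle y,x\rangle=\operatorname{tr}(yx)$ and use the Schatten norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The set
$$\mathcal S=\{x\in\mathcal V: x\succeq0,\ \operatorname{tr}x=1\}$$
is the simplex or the spectraplex.

Let $\sigma_k(x)$ be the sum of all but the $k$ largest absolute eigenvalues of $x$. This is the $\|\cdot\|_1$-distance from $x$ to the matrices of rank at most $k$, so $\sigma_k$ is $1$-Lipschitz.

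### 2.1. Blanket assumptions

Throughout, $\mathcal X$ is closed and convex, and
$$\|g(x')-g(x)\|_\infty\le L\|x'-x\|_1\qquad\text{for all }x,x'\in\mathcal X.\tag{LC}$$
In Theorem 2 we also assume that, for some $x^*\in\mathcal X$ and $0<\mu\le L$,
$$\langle g(x),x-x^*\rangle\ge\mu\|x-x^*\|_2^2\qquad\text{for all }x\in\mathcal X.\tag{SOS}$$
This does not require monotonicity, and it implies that $x^*$ solves (VI). The local version, treated in Remark 3, is implied by the second-order assumption of [6] for the norm $\|\cdot\|_1$.

### 2.2. Bregman proximal methods

A *regularizer* is a continuous, strongly convex function $\psi$ on $\mathcal X$ whose subdifferential has a continuous selection $\nabla\psi$ on $\operatorname{dom}\partial\psi$. Its divergence and prox-mapping are
$$D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle,\qquad P_x(v)=\arg\min_{u\in\mathcal X}\{D(u,x)-\langle v,u\rangle\}.$$
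We call $\psi$ *$1$-strongly convex* if $D(u,x)\ge\frac12\|u-x\|_1^2$. For $x^+=P_x(-\gamma v)$ and $u\in\mathcal X$, we have the standard inequality [6, Appendix A]
$$\gamma\langle v,x^+-u\rangle\le D(u,x)-D(u,x^+)-D(x^+,x).\tag{1}$$

Starting from $x_{1/2}=x_1$, we consider the recursion
$$x_{t+1/2}=P_{x_t}(-\gamma g_t),\qquad x_{t+1}=P_{x_t}(-\gamma g(x_{t+1/2})).$$
It gives mirror descent (MD) for $g_t=0$, mirror-prox (MP) for $g_t=g(x_t)$, and optimistic mirror descent (OMD) for $g_t=g(x_{t-1/2})$.

## 3. Motivating examples

We first look at three $1$-strongly convex regularizers on the simplex.

**Example 1 (Entropy).** The function $\sum_i x_i\log x_i$ has range $\log n$. At a vertex $p$, the divergence $D(p,x)$ is of order $\|x-p\|_1$, so it has no quadratic upper bound.

**Example 2 (Euclidean regularizer).** The function $\frac n2\|x\|_2^2$ has range $(n-1)/2$. Along an edge, $D(p,x)=\frac n4\|x-p\|_1^2$.

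**Example 3 (Shifted entropy).** The function $2\sum_i(x_i+\frac1n)\log(x_i+\frac1n)$ has range $O(\log n)$ and Legendre exponent zero. However, its second derivative along $e_2-e_1$ at the vertex $e_1$ exceeds $2n$.

The next result measures how much curvature is unavoidable. It localizes the classical sign-averaging argument which shows that no function is well conditioned everywhere for $\ell_1$ (cf. [4]).

**Proposition 1.** *Let $\psi$ be differentiable and $1$-strongly convex on $\mathbb R^n$. Fix $p\in\mathbb R^n$ and $0<\eta<\|p\|_\infty$. Put $\eta_i=\min\{|p_i|,\eta\}$ and $k=\#\{i:|p_i|>\eta\}$. Consider the box whose $i$-th side joins $p_i$ to $p_i-\operatorname{sign}(p_i)\eta_i$. It contains points $x,x'$ with $\|x-x'\|_1\le\eta$ and*
$$\|\nabla\psi(x)-\nabla\psi(x')\|_\infty\ge k\eta+\sigma_k(p).$$

*Proof.* Label the vertices $x_s$, $s\in\{\pm1\}^n$, so that $x_s-x_{-s}=\sum_is_i\eta_ie_i$. Strong convexity gives
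$$\langle\nabla\psi(x_s)-\nabla\psi(x_{-s}),x_s-x_{-s}\rangle\ge\Big(\sum_i\eta_i\Big)^2.$$
Averaging over $s$ yields $\sum_i\eta_i\cdot2\,\mathbb E[s_i\partial_i\psi(x_s)]\ge(\sum_i\eta_i)^2$. The factor $2\,\mathbb E[s_i\partial_i\psi(x_s)]$ is the mean increment of $\partial_i\psi$ along the edges in direction $i$. So some edge has increment at least $\sum_i\eta_i=k\eta+\sigma_k(p)$. ∎

Near a $k$-sparse point, this bound forces a curvature of $k$ only. We now show that it can be attained at all points and scales at once, up to logarithms.

## 4. The multiscale regularizer and convergence rate analysis

### 4.1. The multiscale regularizer

Put $r=\lceil\log n\rceil$ and $q=1+1/r$. For $s\in\mathbb R$, define
$$\theta_\tau(s)=\min\{1,|s|/\tau\}^{2r}\quad(\tau>0),\qquad\theta_0(s)=\mathbf 1_{\{s\ne0\}}.$$
Scalar functions act on matrices through their eigenvalues.

Fix an integer $j\ge1$ and $y\in\mathcal V$. If $\operatorname{rank}y\le j$, set $\tau_j(y)=0$. Otherwise let $\tau_j(y)>0$ solve
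$$\operatorname{tr}\big[\theta_\tau(y)^q\big]=j.\tag{2}$$
The solution exists and is unique: the left side equals $\operatorname{rank}y$ for small $\tau$, and then decreases continuously and strictly to zero. Set
$$\Theta_j(y)=\theta_{\tau_j(y)}(y),\qquad T_j(y)=\Theta_j(y)\,y,$$
$$\varphi_j(y)=\tfrac12\max\{\operatorname{tr}(\Theta y^2):\ \Theta\in\mathcal V,\ 0\preceq\Theta\preceq I,\ \operatorname{tr}\Theta^q\le j\}.$$
The map $T_j$ is a smooth way of keeping the $j$ largest eigenvalues. Lemma 1 below shows that $T_j=\nabla\varphi_j$.

**Definition 1.** The *multiscale regularizer* is the convex conjugate $h=\varphi^*$ of
$$\varphi=\sum_{m\ge0}c_m\varphi_{2^m},\qquad c_m=\frac1{66\,r\,2^m(m+1)(m+2)}.$$

The terms with $2^m\ge n$ add up to a positive multiple of $\|y\|_2^2$, so there are only $O(\log n)$ distinct terms. For $k\ge1$, put
$$\Lambda_k=528\,r\,(\lceil\log_2k\rceil+2)(\lceil\log_2k\rceil+3)=O(\log n\,\log^22k).$$

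**Theorem 1.** *The function $h$ is continuously differentiable on $\mathcal V$ and has the following properties.*

*(a) It is $1$-strongly convex, and $0\le h(x)\le66\,r\|x\|_1^2$.*

*(b) For all $x,x'\in\mathcal V$ and $k\ge1$, with $\bar\sigma=\frac12(\sigma_k(x)+\sigma_k(x'))$,*
$$\langle\nabla h(x')-\nabla h(x),x'-x\rangle\le\Lambda_k\big(k\|x'-x\|_2^2+\bar\sigma\|x'-x\|_1\big),\tag{3}$$
$$\|\nabla h(x')-\nabla h(x)\|_\infty\le\Lambda_k\big(k\|x'-x\|_1+\bar\sigma\big).\tag{4}$$

*(c) If $\operatorname{rank}p\le k$, then $\|\nabla h(x)-\nabla h(p)\|_\infty\le2k\Lambda_k\|x-p\|_1$ for all $x\in\mathcal V$.*

**Remark 1 (Sharpness).** For the points of Proposition 1, the right side of (4) is at most $\Lambda_k(k\eta+\sigma_k(p))$. So on every such box, $h$ is within a factor $\Lambda_k$ of the best possible, even against a regularizer designed for that box.

**Remark 2 (Computation).** Let $Q=\nabla\varphi=\sum_mc_mT_{2^m}$. If $i$ eigenvalues of $y$ have modulus at least $\tau$, then (2) says that $(j-i)\tau^{2r+2}$ is the sum of $|\lambda|^{2r+2}$ over the others. After diagonalization and sorting, $Q$ therefore costs $O(n\log n)$ operations. On $\mathcal S$, the optimality conditions give
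$$P_x(v)=Q(y^+),\qquad\nabla h(P_x(v))=y^+,\qquad y^+=[\nabla h(x)+v-\lambda I]_+,$$
where the scalar $\lambda$ is chosen so that $\operatorname{tr}Q(y^+)=1$. A step thus needs one eigendecomposition and a scalar root search. The function $h$ itself is never evaluated.

### 4.2. Convergence rate analysis

**Theorem 2.** *Assume (LC) and (SOS). Assume also that $\|x\|_1\le\|x^*\|_1$ for all $x\in\mathcal X$, which is automatic if $\mathcal X\subseteq\mathcal S$. Run MP or OMD with the regularizer $h$ and $\gamma\le1/(4L)$. Then, for all $t\ge1$ and all $1\le k\le n$,*
$$\tfrac12\|x_t-x^*\|_1^2\le D(x^*,x_t)\le D(x^*,x_1)\exp\Big(-\frac{\gamma\mu(t-1)}{49\,k\Lambda_k}\Big)+8\Lambda_k\,\sigma_k(x^*)^2.\tag{5}$$
*The same bound holds for MD if $g$ is the gradient of a convex function.*

Suppose that $\mathcal X$ lies in the unit ball of $\|\cdot\|_1$ and that $x_1$ minimizes $h$ on $\mathcal X$. On $\mathcal S$ this means $x_1=I/n$. Then $D(u,x_1)\le66r$ for all $u\in\mathcal X$. With $\gamma=1/(4L)$, a solution of rank $k$ is therefore found to accuracy $\varepsilon\le1/2$ in
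$$O\Big(\frac{kL}{\mu}\,\log n\,\log^2(2k)\,\log\frac{r}{\varepsilon}\Big)$$
iterations. Strict complementarity is not needed.

**Remark 3 (Local solutions).** Suppose (SOS) holds only for $\|x-x^*\|_1\le R$. Then (5) still holds for MP and OMD if $9D(x^*,x_1)\le R^2$. This is checked at the end of Section 4.4.

**Remark 4 (The ergodic rate is kept).** Suppose $g$ is merely monotone, with $\mathcal X$ and $x_1$ as above. Let $\bar x_t$ be the average of the first $t$ leading states $x_{s+1/2}$ of MP or OMD. Summing the inequality of Lemma A.1 gives $\max_{u\in\mathcal X}\langle g(u),\bar x_t-u\rangle\le66r/(\gamma t)$. This is the entropic guarantee of [17], up to a constant.

The finite identification property of Euclidean methods [6, Theorem 2] is also kept.

**Corollary 1.** *In Theorem 2, let $\mathcal X=\mathcal S$ and $\operatorname{rank}x^*\le k$, and use MP or OMD. Suppose the least eigenvalue of $g(x^*)$ has multiplicity $m<n$ and is at distance $\nu$ from the next one. Then $\operatorname{rank}x_{t+1}\le m$ whenever the right side of (5) is below $\gamma^2\nu^2/(128k\Lambda_k)$.*

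### 4.3. Proof of Theorem 1

We need three lemmas on a single scale $j$. For $y,y'\in\mathcal V$, write $d=y'-y$ and
$$B_j(y',y)=\varphi_j(y')-\varphi_j(y)-\langle T_j(y),d\rangle.$$

**Lemma 1.** *The function $\varphi_j$ is convex and differentiable, with gradient $T_j$. Moreover,*
$$B_j(y',y)\ge\tfrac12\operatorname{tr}(\Theta_j(y)d^2),\qquad\langle T_j(y')-T_j(y),d\rangle\le66\,rj\,\|d\|_\infty^2.\tag{6}$$

*Proof.* **Step 1: The maximizer.** For $\tau>0$, let
$$f_\tau(s)=\tfrac12\max_{0\le a\le1}\big(as^2-\tau^2a^q/q\big).$$
The maximum is attained at $a=\theta_\tau(s)$, and $f_\tau'(s)=s\theta_\tau(s)$.

Let $\Theta$ be feasible in the definition of $\varphi_j$. Its diagonal entries $a_i$ in an eigenbasis of $y$ lie in $[0,1]$, and $\sum_ia_i^q\le j$ by Jensen's inequality. Hence
$$\varphi_j(y)\le\operatorname{tr}f_\tau(y)+\frac{j\tau^2}{2q}\qquad\text{for all }\tau>0.\tag{7}$$
If $\tau=\tau_j(y)>0$, the feasible matrix $\Theta_j(y)$ attains the right side, by (2). If $\tau_j(y)=0$, it attains the trivial upper bound $\frac12\|y\|_2^2$. So $\Theta_j(y)$ is always a maximizer. By Hölder's inequality,
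$$\operatorname{tr}\Theta_j(y)\le n^{1/(r+1)}j^{r/(r+1)}\le ej.\tag{8}$$

Using $\Theta_j(y)$ as a competitor for $\varphi_j(y')$ gives the first inequality in (6), because $\Theta_j(y)$ commutes with $y$. In particular, $\varphi_j$ is convex and $T_j(y)\in\partial\varphi_j(y)$.

**Step 2: A one-sided bound.** We claim that
$$\tau_j(y)\ge\tau_j(y')\quad\Longrightarrow\quad B_j(y',y)\le3e\,rj\,\|d\|_\infty^2.\tag{9}$$
If both thresholds vanish, then $\operatorname{rank}d\le2j$ and $B_j(y',y)=\frac12\|d\|_2^2\le j\|d\|_\infty^2$.

Otherwise put $\tau=\tau_j(y)>0$. Almost everywhere, $f_\tau''\le(2r+1)\theta_\tau$, and $\theta_\tau(s)$ is nondecreasing in $|s|$. Therefore
$$f_\tau(s')-f_\tau(s)-f_\tau'(s)(s'-s)\le\tfrac{2r+1}2\big(\theta_\tau(s)+\theta_\tau(s')\big)(s'-s)^2.$$
We lift this to matrices as in the proof of Klein's inequality. Let $(\lambda_a,u_a)$ and $(\lambda_b',v_b)$ be orthonormal eigenpairs of $y$ and $y'$. Take $(s,s')=(\lambda_a,\lambda_b')$, multiply by $|u_a^*v_b|^2$, and sum over $a,b$. Since $(\lambda_b'-\lambda_a)u_a^*v_b=u_a^*dv_b$, we get
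$$\operatorname{tr}f_\tau(y')-\operatorname{tr}f_\tau(y)-\langle T_j(y),d\rangle\le\tfrac{2r+1}2\operatorname{tr}\big[(\theta_\tau(y)+\theta_\tau(y'))d^2\big].$$
The left side is at least $B_j(y',y)$, because (7) holds at $y'$ and is an equality at $y$. On the right, $\theta_\tau(y')\preceq\Theta_j(y')$ because $\tau\ge\tau_j(y')$. Now (8) gives (9).

**Step 3: Removing the order.** For arbitrary $y,y'$, put $y_-=y-d/2$ and $y_+=y'+d/2$. By (9), one of $B_j(y_+,y_-)$ and $B_j(y_-,y_+)$ is at most $12e\,rj\|d\|_\infty^2$.

The function $\chi(s)=\langle T_j(y+sd),d\rangle$ is nondecreasing, and
$$B_j(y_+,y_-)=\int_{-1/2}^{3/2}\big(\chi(s)-\chi(-\tfrac12)\big)\,ds,\qquad B_j(y_-,y_+)=\int_{-1/2}^{3/2}\big(\chi(\tfrac32)-\chi(s)\big)\,ds.$$
Both integrals are at least $\frac12(\chi(1)-\chi(0))$. Since $24e<66$, the second inequality in (6) follows. Integrating it gives $0\le B_j(y',y)\le33rj\|d\|_\infty^2$, which proves differentiability. ∎

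The next lemma bounds the dual threshold by the tail of the primal point.

**Lemma 2.** *Let $x=\nabla\varphi(y)$ and $j=2^m\ge2k$. Then $\tau_j(y)\le2\sigma_k(x)/(c_mj)$.*

*Proof.* We may assume $\tau=\tau_j(y)>0$. The matrices $T_{2^i}(y)$ are diagonal in an eigenbasis of $y$, and their eigenvalues have the signs of those of $y$. So the eigenvalue of $x$ associated with an eigenvalue $\lambda$ of $y$ has modulus at least
$$c_m|\lambda|\theta_\tau(\lambda)\ge c_m\tau\,\theta_\tau(\lambda)^q.$$
The numbers $\theta_\tau(\lambda)^q$ lie in $[0,1]$ and sum to $j$. Removing any $k$ of them leaves at least $j/2$. Thus $\sigma_k(x)\ge c_m\tau j/2$. ∎

The last lemma says that $T_j$ is strongly monotone up to an error of the size of the thresholds.

**Lemma 3.** *We can write $d=E+F$, where the matrices $E,F$ satisfy*
$$\|E\|_2^2\le2\langle T_j(y')-T_j(y),d\rangle,\qquad\|F\|_\infty\le\tau_j(y)+\tau_j(y').$$

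*Proof.* Let $\Pi$ be the spectral projection of $y$ for the eigenvalues with $|\lambda|>\tau_j(y)$. Define $\Pi'$ from $y'$ in the same way. Set
$$F=(I-\Pi)\,d\,(I-\Pi'),\qquad E=\Pi d+(I-\Pi)\,d\,\Pi'.$$
The bound on $F$ follows from $\|(I-\Pi)y\|_\infty\le\tau_j(y)$ and $\|y'(I-\Pi')\|_\infty\le\tau_j(y')$.

The two terms of $E$ are orthogonal. Also $\Pi\preceq\Theta_j(y)$ and $\Pi'\preceq\Theta_j(y')$. Hence, by (6),
$$\|E\|_2^2\le\operatorname{tr}(\Pi d^2)+\operatorname{tr}(\Pi'd^2)\le2B_j(y',y)+2B_j(y,y')=2\langle T_j(y')-T_j(y),d\rangle.\qquad∎$$

*Proof of Theorem 1.* The function $\varphi$ is differentiable and strongly convex. So $h$ is finite and continuously differentiable, with $\nabla h=(\nabla\varphi)^{-1}$.

(a) Since $\sum_m1/((m+1)(m+2))=1$, Lemma 1 gives
$$\varphi(y+d)\le\varphi(y)+\langle\nabla\varphi(y),d\rangle+\tfrac12\|d\|_\infty^2.$$
By conjugation, $h$ is $1$-strongly convex. Rank-one spectral projections of $y$ are feasible for $\varphi_1$, so $\varphi(y)\ge\frac{c_0}2\|y\|_\infty^2$. This gives $h(x)\le66r\|x\|_1^2$. Finally, $h\ge0$ because $\varphi(0)=0$.

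(b) Take $m=\lceil\log_2k\rceil+1$, $j=2^m$ and $c=c_m$. Then $2k\le j<4k$ and $\Lambda_k=8/(cj)$, so $2/c\le k\Lambda_k$. Put
$$y=\nabla h(x),\quad y'=\nabla h(x'),\quad z=x'-x,\quad\beta=\langle d,z\rangle.$$
Every $T_{2^i}$ is monotone, so $\beta\ge c\langle T_j(y')-T_j(y),d\rangle$. Lemmas 2 and 3 give $d=E+F$ with
$$\|E\|_2\le\sqrt{2\beta/c},\qquad\|F\|_\infty\le\tfrac12\Lambda_k\bar\sigma.$$
Consequently,
$$\beta\le\sqrt{2\beta/c}\,\|z\|_2+\tfrac12\Lambda_k\bar\sigma\|z\|_1\le\tfrac12\beta+\tfrac1c\|z\|_2^2+\tfrac12\Lambda_k\bar\sigma\|z\|_1,$$
which gives (3). Using $\beta\le\|d\|_\infty\|z\|_1$, we also have
$$\|d\|_\infty\le\sqrt{2\|d\|_\infty\|z\|_1/c}+\tfrac12\Lambda_k\bar\sigma\le\tfrac12\|d\|_\infty+\tfrac1c\|z\|_1+\tfrac12\Lambda_k\bar\sigma,$$
which gives (4).

(c) Apply (4), with $\sigma_k(p)=0$ and $\sigma_k(x)\le\|x-p\|_1$. ∎

### 4.4. Proof of Theorem 2

We first convert (3) into a Euclidean bound. The argument uses the cone inequality of compressed sensing [8, 20].

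**Lemma 4.** *If $\|x\|_1\le\|p\|_1$ and $1\le k\le n$, then $D(p,x)\le8\Lambda_k\big(k\|x-p\|_2^2+\sigma_k(p)^2\big)$.*

*Proof.* Put $z=x-p$, $\sigma=\sigma_k(p)$ and $A=\sqrt k\|z\|_2$. Let $\Pi$ project onto $k$ eigenvectors of $p$ with the largest absolute eigenvalues, and let $\Pi^\perp=I-\Pi$. Passing to the diagonal blocks does not increase $\|\cdot\|_1$, so
$$\|p\|_1\ge\|\Pi x\Pi\|_1+\|\Pi^\perp x\Pi^\perp\|_1\ge\|p\|_1-2\sigma-\|\Pi z\Pi\|_1+\|\Pi^\perp z\Pi^\perp\|_1.$$
Thus $\|\Pi^\perp z\Pi^\perp\|_1\le A+2\sigma$. The matrix $z-\Pi^\perp z\Pi^\perp$ has rank at most $2k$ and Frobenius norm at most $\|z\|_2$. It follows that $\|z\|_1\le\frac52A+2\sigma$.

Now apply (3), with $\bar\sigma\le\sigma+\frac12\|z\|_1$:
$$D(p,x)\le\Lambda_k\big(A^2+\sigma\|z\|_1+\tfrac12\|z\|_1^2\big)\le\Lambda_k\big(\tfrac{33}8A^2+\tfrac{15}2A\sigma+4\sigma^2\big)\le8\Lambda_k(A^2+\sigma^2).\qquad∎$$

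For MP and OMD, write
$$a_t=\|x_{t+1/2}-x_t\|_1,\qquad b_t=\|x_{t+1}-x_{t+1/2}\|_1,\qquad\mathcal E_t(u)=D(u,x_t)+\tfrac18b_{t-1}^2,$$
with $b_0=0$. Lemma A.1 gives, for every $u\in\mathcal X$,
$$\gamma\langle g(x_{t+1/2}),x_{t+1/2}-u\rangle+\tfrac18(a_t^2+b_t^2)\le\mathcal E_t(u)-\mathcal E_{t+1}(u).\tag{10}$$

*Proof of Theorem 2.* Write $\mathcal E_t=\mathcal E_t(x^*)$ and $\epsilon_k=8\Lambda_k\sigma_k(x^*)^2$. By (10) and (SOS),
$$\mathcal E_t-\mathcal E_{t+1}\ge\gamma\mu\|x_{t+1/2}-x^*\|_2^2+\tfrac18b_t^2.$$
Lemma 4 and $\gamma\mu\le1/4$ then give
$$\mathcal E_{t+1}-\epsilon_k\le8k\Lambda_k\big(2\|x_{t+1/2}-x^*\|_2^2+3b_t^2\big)\le\frac{48k\Lambda_k}{\gamma\mu}(\mathcal E_t-\mathcal E_{t+1}).\tag{11}$$
With $M=48k\Lambda_k/(\gamma\mu)$, this reads $\mathcal E_{t+1}-\epsilon_k\le\frac M{M+1}(\mathcal E_t-\epsilon_k)$. Iterating shows that $\mathcal E_t$ is at most the right side of (5).

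For MD with $g=\nabla f$ and $f$ convex, combine (1) with convexity and the descent lemma. This gives
$$\gamma\big(f(x_{t+1})-f(x^*)\big)\le D(x^*,x_t)-D(x^*,x_{t+1}).$$
Integrating (SOS) along a segment gives $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|_2^2$. By Lemma 4, the outer inequality of (11) holds with $D(x^*,x_t)$ in place of $\mathcal E_t$, and we conclude as before. ∎

*Proof of Corollary 1.* Let $K=2k\Lambda_k$. The point $x_{t+1}$ minimizes $\langle w_t,\cdot\rangle$ over $\mathcal S$, where
$$w_t=g(x_{t+1/2})+\gamma^{-1}\big(\nabla h(x_{t+1})-\nabla h(x_t)\big).$$
So it is supported on the bottom eigenspace of $w_t$. Lemmas A.1 and A.2, together with $\mathcal E_{t+1}\le\mathcal E_t$, give
$$\|w_t-g(x^*)\|_\infty\le L\sqrt{10\mathcal E_t}+2\gamma^{-1}\sqrt{2K\mathcal E_t}\le4\gamma^{-1}\sqrt{K\mathcal E_t}<\nu/2.$$
By Weyl's inequality, that eigenspace has dimension at most $m$. ∎

To check Remark 3, let $\ell=\|x_{t+1/2}-x^*\|_1$. Since $x^*$ solves (VI), inequality (1) and Lemma A.1 give
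$$\tfrac12\ell^2\le\mathcal E_t+\gamma\|g_t-g(x^*)\|_\infty\,\ell\le\mathcal E_t+\tfrac14\sqrt{10\mathcal E_t}\,\ell.$$
Hence $\ell\le3\sqrt{\mathcal E_t}$. By induction, $\mathcal E_t\le\mathcal E_1$ and (SOS) applies at every leading state.

## 5. Monotone problems and games

Bilinear games typically fail (SOS). To cover them, we take $\mathcal X=\mathcal S^N$ and view its points as block-diagonal matrices. Thus $\|x\|_1=\sum_i\|x^i\|_1$ and $\|y\|_\infty=\max_i\|y^i\|_\infty$.

We use the regularizer $N\sum_ih(x^i)$, which is $1$-strongly convex. Its prox-mapping acts on each block separately, so players can update independently. Matrix games and quantum zero-sum games correspond to $N=2$.

### 5.1. Convergence rate analysis

Let $\mathcal X^*$ be the solution set and $\mathrm{NC}(x)$ the normal cone of $\mathcal X$ at $x$. We assume that, for some $0<\delta\le L$,
$$\delta\operatorname{dist}_1(x,\mathcal X^*)\le\|w\|_\infty\qquad\text{for all }x\in\mathcal X\text{ and }w\in g(x)+\mathrm{NC}(x).\tag{EB}$$
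In words, shifting $g$ by a constant of size $\varepsilon$ moves the solutions by at most $\varepsilon/\delta$. We call $\kappa=L/\delta$ the *condition number*.

**Theorem 3.** *Let $g$ be monotone on $\mathcal S^N$ and satisfy (LC) and (EB). Run MP or OMD with the above regularizer and $\gamma\le1/(4L)$.*

*(a) Suppose every block of every solution has rank at most $k$, and put $K=2Nk\Lambda_k$. Then*
$$\operatorname{dist}_1(x_t,\mathcal X^*)^2\le4\min_{p\in\mathcal X^*}D(p,x_1)\cdot\exp\Big(-\frac{(\gamma\delta)^2(t-1)}{10^6K^3}\Big).$$

*(b) Suppose the solution is unique and $g$ is differentiable there. Then the hypothesis of (a) holds with $k=\lfloor1+4\kappa^2\log(2Nn)\rfloor$.*

In case (b), with $N\le2$ and $\gamma=1/(4L)$, the time constant is $O(\kappa^8\log^{12}(\kappa n))$. It does not involve the smallest positive eigenvalue of the solution or a complementarity gap.

**Remark 5 (Scope of the error bound).** For affine $g$ on products of simplices, (EB) holds with some $\delta>0$, by Robinson's theorem on polyhedral multifunctions [21] and compactness. On spectraplexes it holds generically. Indeed, $(g+\mathrm{NC})^{-1}$ is maximal monotone with full domain, so it is single-valued and differentiable at almost every point $v$ [22, Theorem 12.65]. For such $v$, the operator $g-v$ has a unique solution and satisfies (EB). Neither statement bounds $\kappa$, which is a property of the instance.

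### 5.2. Proof of Theorem 3

The Euclidean proof [26] bounds the residual at an iterate by the length of one step. That requires smoothness of the regularizer at the iterates, which may be dense. We instead apply (EB) near an average over a window, as in analyses of restarted methods [2]. Here the average appears only in the proof.

*Proof of (a).* By Theorem 1(c), Lemma A.2 applies with constant $K$ at every solution. Let $V_t=\min_{p\in\mathcal X^*}\mathcal E_t(p)$. By monotonicity, the first term of (10) is nonnegative when $u\in\mathcal X^*$. So $\mathcal E_t(p)$ is nonincreasing for each solution $p$, and so is $V_t$.

Fix $s\ge1$, and put
$$T=\lceil40K/(\gamma\delta)\rceil,\qquad s'=s+T+1,\qquad\ell=\sum_{t=s}^{s'-1}(a_t+b_t).$$

**Step 1: Motion within the window.** Let $p$ attain $V_s$. By (10) and the Cauchy–Schwarz inequality,
$$\ell^2\le32T(V_s-V_{s'}).\tag{12}$$
For $t\ge s$ we have $D(p,x_t)\le V_s$. By Lemma A.2, the gradients of the regularizer at $x_{s+1}$ and $x_{s'}$ therefore differ by at most $M=2\sqrt{2KV_s}$ in $\|\cdot\|_\infty$.

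**Step 2: A test point.** Let $\bar x=\frac1T\sum_{t=s+1}^{s+T}x_{t+1/2}$. By Brouwer's theorem, the continuous map
$$u\mapsto\arg\min_{x\in\mathcal X}\big\{\langle g(u),x\rangle+\tfrac\delta2\|x-\bar x\|_1^2+\tfrac12\|x-u\|_2^2\big\}$$
has a fixed point $u$. Put $\alpha=\|u-\bar x\|_1$. The optimality condition provides $\xi$ with
$$-\delta\xi\in g(u)+\mathrm{NC}(u),\qquad\|\xi\|_\infty=\alpha,\qquad\langle\xi,u-\bar x\rangle=\alpha^2.$$
Hence $\langle g(u),\bar x-u\rangle\ge\delta\alpha^2$. Moreover, (EB) gives a solution $p'$ with $\|u-p'\|_1\le\alpha$.

Sum (10) over $t=s+1,\dots,s+T$ at this point $u$. Using monotonicity and then the three-point identity (A.1), we obtain
$$\gamma\delta T\alpha^2\le D(u,x_{s+1})-D(u,x_{s'})+\tfrac18b_s^2\le M(\alpha+\ell)+\tfrac18\ell^2.$$
If $\alpha>\ell$, this implies $(\gamma\delta T-\frac18)\alpha\le2M$. So in all cases
$$\alpha\le\max\{\ell,\ 3M/(\gamma\delta T)\}.\tag{13}$$

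**Step 3: Contraction.** We have $\|x_{s'}-p'\|_1\le\ell+2\alpha$. By Lemma A.2, (12) and (13),
$$V_{s'}\le K(\ell+2\alpha)^2+\tfrac18\ell^2\le\max\Big\{320KT(V_s-V_{s'}),\ \frac{720K^2}{(\gamma\delta T)^2}V_s\Big\}.$$
The second term is at most $0.45V_s$. In either case,
$$V_{s'}\le\Big(1-\frac1{321KT}\Big)V_s.$$
Finally, $T+1\le41K/(\gamma\delta)$ and $321\cdot41^2<10^6$. Iterating over windows gives
$$V_t\le2V_1\exp\big(-(\gamma\delta)^2(t-1)/(10^6K^3)\big).$$
The claim follows from $\operatorname{dist}_1(x_t,\mathcal X^*)^2\le2V_t$. ∎

*Proof of (b).* Suppose a block of $x^*$ has rank at least $2J$, with $J\ge1$. Choose orthonormal eigenvectors $u_1,\dots,u_{2J}$ of that block with positive eigenvalues. For signs $s_i\in\{\pm1\}$, put
$$z_i=u_{2i-1}u_{2i-1}^*-u_{2i}u_{2i}^*,\qquad z=\sum_{i\le J}s_iz_i.$$
For small $\varepsilon>0$, both points $x^*\pm\varepsilon z$ are feasible. Hence $\langle g(x^*),z\rangle=0$ and $-g(x^*)\in\mathrm{NC}(x^*+\varepsilon z)$.

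Apply (EB) at $x^*+\varepsilon z$ with $w=g(x^*+\varepsilon z)-g(x^*)$, and let $\varepsilon\to0$. If $A$ is the derivative of $g$ at $x^*$, we get
$$2J\delta\le\Big\|\sum_is_iAz_i\Big\|_\infty.$$
Also $\|Az_i\|_\infty\le2L$ by (LC).

For Hermitian matrices $C_i$ of order $Nn$ and independent uniform signs, [25, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_is_iC_i\Big\|_\infty\le\sqrt{2\Big\|\sum_iC_i^2\Big\|_\infty\log(2Nn)}.$$
Thus $2J\delta\le2L\sqrt{2J\log(2Nn)}$, that is, $J\le2\kappa^2\log(2Nn)$. Take $J$ to be half the rank of the block, rounded down. ∎

## 6. Lower bounds for arbitrary regularizers

### 6.1. The worst-case local rate

In this section, $\mathcal X$ is the simplex of $\mathbb R^n$. Let $\mathcal C(k,\mu,L)$ be the class of operators
$$g(x)=A(x-p)+b,$$
where $A$ is symmetric with $A\succeq\mu I$ and $|A_{ij}|\le L$, the point $p\in\mathcal X$ has at most $k$ nonzero entries, and $b\ge0$ vanishes on the support of $p$. These are gradients of convex quadratics. They satisfy (LC) and (SOS) with $x^*=p$.

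**Definition 2.** A method *has rate* $\rho\in(0,1)$ on this class if every instance admits a constant $C$ and a neighborhood $U$ of $p$ such that
$$\|x_t-p\|_1\le C\rho^t\|x_1-p\|_1$$
for all $x_1\in U\cap\operatorname{dom}\partial\psi$ and all $t=1,\frac32,2,\dots$

By Theorem 1(c), Lemmas A.1 and A.2, and the proof of Theorem 2, all three methods have rate $\exp(-\mu/(392k\Lambda_kL))$ when run with $h$ and $\gamma=1/(4L)$.

A regularizer is *decomposable* if $\psi(x)=\sum_i\vartheta(x_i)$, where $\vartheta$ is continuous on $[0,\infty)$ and is $C^2$ with $\vartheta''>0$ on $(0,\infty)$.

**Theorem 4.** *Let $2\le k\le n$ and $L\ge4\mu$. Suppose that MD, MP or OMD has rate $\rho$ on $\mathcal C(k,\mu,L)$, with a regularizer $\psi$ and a constant step-size $\gamma>0$. Both $\psi$ and $\gamma$ may depend on $n,k,\mu,L$. Then:*

*(a) $1-\rho\le\dfrac{4\mu}{(k-1)L}$.*

*(b) If $\psi$ is decomposable and $n\ge3$, then $1-\rho\le\dfrac{16\mu}{(n-2)L}$.*

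| Regularizer | Range on the simplex | $1/(1-\rho)$ on $\mathcal C(k,\mu,L)$ |
|---|---|---|
| Entropy | $\log n$ | no linear rate |
| Euclidean (Example 2) | $\Theta(n)$ | $\Omega(nL/\mu)$ |
| Any decomposable | | $\Omega(nL/\mu)$ |
| Any | | $\Omega(kL/\mu)$ |
| Multiscale | $O(\log n)$ | $O(\Lambda_k\,kL/\mu)$ |

*Table 1. Worst-case local rates with a constant step-size, under the hypotheses of Theorem 4.*

**Remark 6.** For $k=2$, we have $\|x-p\|_1^2\le8\|x-p\|_2^2$ on the simplex, so (EB) holds with $\delta=\mu/8$. Taking $L=4\mu$ gives $\kappa=32$. So no decomposable regularizer has a rate, in the sense of Definition 2, with time constant polynomial in $\kappa$ and $\log n$.

### 6.2. Proof of Theorem 4

**Step 1: Sparse points lie in $\operatorname{dom}\partial\psi$.** Let $p$ have at most $k$ nonzero entries, and take $g(x)=\mu(x-p)$. Along a trajectory started near $p$, the norms $\|g(x_{t+1/2})\|_\infty$ are summable. By (1), each $D(e_i,x_t)$ is bounded. Hence so is
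$$\langle\nabla\psi(x_t),e_i-e_j\rangle=\psi(e_i)-\psi(e_j)-D(e_i,x_t)+D(e_j,x_t).$$
Adding a multiple of $(1,\dots,1)$ preserves subgradients. So the points $x_t\to p$ have bounded subgradients, and $\partial\psi(p)\ne\varnothing$.

**Step 2: Linearization on a face.** Let $\mathcal F$ be a face with between $2$ and $k$ vertices. Let $\Pi$ be the orthogonal projection onto its tangent space $\mathcal T$. By Step 1, $\Pi\nabla\psi$ is a continuous selection of subgradients of $\psi|_{\mathcal F}$. It is therefore the gradient of $\psi|_{\mathcal F}$ on the relative interior.

Let $p\in\operatorname{ri}\mathcal F$ be a point where this gradient is differentiable. Almost every point qualifies, by Alexandrov's theorem [22, Theorems 12.65 and 13.51]. The derivative $H$ is symmetric and positive definite on $\mathcal T$. Take an instance with solution $p$ and with $b_i=1$ off the support of $p$.

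For $x,x'\in\mathcal F$ near $p$, we claim that $P_x(-\gamma g(x'))$ lies in $\mathcal F$. Let $x^+$ minimize the prox objective over $\mathcal F$. Strong convexity gives $\|x^+-x\|=O(\|x'-p\|)$, so $x^+\in\operatorname{ri}\mathcal F$. The vector
$$w=\nabla\psi(x^+)-\nabla\psi(x)+\gamma g(x')$$
satisfies $\Pi w=0$ and is close to $\gamma b$. So its smallest entries are exactly those on the support of $p$. Thus $x^+$ minimizes over all of $\mathcal X$, as claimed.

The equation $\Pi w=0$ now gives
$$x^+-p=(x-p)-B(x'-p)+o(\|x-p\|+\|x'-p\|),\qquad B=\gamma H^{-1}\Pi A|_{\mathcal T}.$$
The map $B$ is similar to a positive definite one. Let $\lambda>0$ be an eigenvalue. Fix $t$ and let $x_1\to p$ along an eigenvector. We find that the linearized recursion obeys the bound $C\rho^t$.

For MD and MP, its multipliers are $1-\lambda$ and $1-\lambda+\lambda^2$. For OMD, the pair $(x_t,x_{t-1/2})$ evolves by the matrix
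$$\begin{pmatrix}1-\lambda&\lambda^2\\1&-\lambda\end{pmatrix},\qquad\text{with eigenvalues }\tfrac12\big(1-2\lambda\pm\sqrt{1+4\lambda^2}\big).$$
Both eigenvalues are excited, because the initial vector $(1,1)$ is not an eigenvector. In all three cases we conclude that
$$1-\rho\le\lambda<2.\tag{14}$$

**Step 3: Proof of (a).** Take a face with $k$ vertices, and let $A=\mu I+\frac L2ss^\top$ with $s\in\{\pm1\}^n$. The upper bound in (14) gives
$$\tfrac{\gamma L}2\langle\Pi s,H^{-1}\Pi s\rangle\le2.$$
Averaging over $s$ gives $\gamma L\operatorname{tr}H^{-1}\le4$. So $H^{-1}$ has an eigenvalue at most $4/(\gamma L(k-1))$. Now take $A=\mu I$ and use the lower bound in (14).

**Step 4: Proof of (b).** By Step 1, $\vartheta'(0^+)$ is finite. Apply (14) on an edge, at $p=(1-a,a,0,\dots,0)$ and with $A=\mu I$. Here $\lambda=2\gamma\mu/(\vartheta''(a)+\vartheta''(1-a))$. Therefore
$$\vartheta''\le M:=\frac{2\gamma\mu}{1-\rho}\qquad\text{on }(0,1).$$
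Let $J=\lfloor(n-1)/2\rfloor$. Since $L/2-\mu\ge L/4$ and $J\ge(n-2)/2$, it suffices to prove $\gamma(L/2-\mu)\le M/J$. Suppose instead that
$$\gamma(L/2-\mu)>M/J.\tag{15}$$

Choose disjoint sets $I_+,I_-\subseteq\{2,\dots,n\}$ of size $J$. Take $p=e_1$ and $A=\mu I+\frac L2ss^\top$, where $s=\mathbf 1_{I_+}-\mathbf 1_{I_-}$. Let $b$ vanish, except that $b_i=1$ if one coordinate $i$ is left over. By the assumed rate, trajectories started close enough to $p$ stay as close to $p$ as we wish. The leftover coordinate then stays zero, and the first stays positive.

Say that $(1-m)e_1+\frac mJ\mathbf 1_{I_\pm}$, with $m>0$, has *type* $\pm$ and *mass* $m$.

*Claim.* Let $x,x'$ be such points near $p$, with masses $m$ and $u$. Suppose that $u\ge m$, or that their types are opposite. Then $x^+=P_x(-\gamma g(x'))$ has type opposite to $x'$, and its mass exceeds $m$.

By symmetry, assume $x'$ has type $+$. By uniqueness of the minimizer, $x^+$ is constant on each of $I_\pm$. Let $m_\pm$ and $m'_\pm$ be the masses of $x$ and $x^+$ on $I_\pm$, and let $m'=m'_++m'_-$. Put
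$$\Delta_1=\vartheta'(1-m')-\vartheta'(1-m),\qquad\Delta_\pm=\vartheta'(m'_\pm/J)-\vartheta'(m_\pm/J).$$
The entries of $g(x')$ are $-\mu u$ at the first coordinate, $-Lu/2$ on $I_-$, and $Lu/2+\mu u/J$ on $I_+$. The optimality conditions and (15) therefore give
$$\Delta_->\Delta_1+Mu/J,\qquad\text{and}\qquad\Delta_+<\Delta_1-Mu/J\ \text{ if }m'_+>0.\tag{16}$$

If $m'\le m$, then $\Delta_1\ge0$, so $\Delta_->Mu/J$. But $\Delta_-\le Mm/J$, and $\Delta_-\le0$ if $x$ has type $-$. Either hypothesis gives a contradiction. Hence $m'>m$ and $\Delta_1<0$.

Under either hypothesis, $m_+\le u$, so $\Delta_+\ge-Mu/J$. By (16), $m'_+=0$. This proves the claim.

Start from a point of type $+$ with small mass. The claim applies to every step of MD, with $x'=x$. For MP and OMD, each leading state has larger mass than its base state, so the claim applies to the second half-step. It applies to the first half-step with $x'=x$ for MP, and for OMD at $t=1$. For OMD at later times, $x_t$ and $x_{t-1/2}$ have opposite types.

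So the mass of $x_t$ increases for all $t$. This contradicts $x_t\to p$. ∎

## 7. Concluding remarks

The local advantage of Euclidean regularization found in [6] is not a necessary feature of Bregman methods. On the simplex and the spectraplex, one fixed regularizer keeps the ergodic guarantee of the entropy. At low-rank solutions satisfying (SOS), it also gives linear convergence and finite identification, with logarithmic dependence on the dimension. On the simplex, its rate is optimal up to logarithms, and no decomposable regularizer comes close when $k$ is much smaller than $n$.

Several questions remain. We have not optimized the numerical constants, and a factor $\Lambda_k$ separates Theorems 2 and 4. We do not know the best power of $\kappa$ in Theorem 3. For solution sets that contain points of high rank, that theorem gives no dimension-free bound.

## Appendix A. Auxiliary results

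We use the three-point identity
$$D(u,x)=D(u,p)+D(p,x)+\langle\nabla\psi(p)-\nabla\psi(x),u-p\rangle.\tag{A.1}$$
The first lemma is the usual energy inequality for extra-gradient methods [6, 17, 19].

**Lemma A.1.** *Let $\psi$ be $1$-strongly convex, assume (LC), and let $\gamma\le1/(4L)$. Then MP and OMD satisfy (10). Moreover, $\|x_t-u\|_1^2$ and $\|x_{t-1/2}-u\|_1^2$ are both at most $10\mathcal E_t(u)$.*

*Proof.* Apply (1) to the second half-step at $u$, and to the first half-step at $x_{t+1}$. Adding the two inequalities gives
$$\gamma\langle g(x_{t+1/2}),x_{t+1/2}-u\rangle\le D(u,x_t)-D(u,x_{t+1})+\gamma\|g(x_{t+1/2})-g_t\|_\infty b_t-\tfrac12(a_t^2+b_t^2).$$
For both methods, the cross term is at most
$$\tfrac14(a_t+b_{t-1})b_t\le\tfrac18(a_t^2+b_{t-1}^2+2b_t^2).$$
This proves (10). The last assertion follows from
$$(b_{t-1}+\|x_t-u\|_1)^2\le(8+2)\big(\tfrac18b_{t-1}^2+\tfrac12\|x_t-u\|_1^2\big).\qquad∎$$

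**Lemma A.2.** *Let $\psi$ be convex and differentiable on the whole space. Suppose $\|\nabla\psi(x)-\nabla\psi(p)\|_\infty\le K\|x-p\|_1$ for all $x$. Then*
$$\frac1{2K}\|\nabla\psi(x)-\nabla\psi(p)\|_\infty^2\le D(p,x)\le K\|x-p\|_1^2.$$

*Proof.* The upper bound follows from $D(p,x)\le\langle\nabla\psi(x)-\nabla\psi(p),x-p\rangle$. For the lower bound, integration gives $D(p+v,p)\le\frac K2\|v\|_1^2$. By (A.1),
$$0\le D(p+v,x)\le D(p,x)+\tfrac K2\|v\|_1^2-\langle\nabla\psi(x)-\nabla\psi(p),v\rangle.$$
Minimize the right side over $v$. ∎
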